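\documentclass{amsart}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\Real}{\mathbb R}
\newcommand{\bbU}{\mathcal U}
\newcommand{\bbV}{\mathcal V}
\newcommand{\bbf}{\mathfrak f}
\newcommand{\bbg}{\mathfrak g}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cB}{\mathcal B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\Sob}{\mathsf H}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand\scpr[2]{\langle #1,#2\rangle}
\newcommand\jb[1]{\langle #1\rangle}

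\title[Singular values of the HMC operator]{Beyond Hilbert--Schmidt: the worst-case singular values of exact HMC for strongly log-concave targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Ghosh, Lu and Nowicki derive geometric convergence of exact Hamiltonian Monte Carlo from the Hilbert--Schmidt property of its operator. We determine how far this property can be improved. Let the target and auxiliary potentials on $\Real^d$ have Hessians with spectrum in $[\lambda,\Lambda]$, where $0<\lambda<\Lambda$. Let the auxiliary potential be smooth with bounded higher derivatives, and let the integration time satisfy $0<t<\pi/\Lambda$. For every such $C^2$ target the singular values satisfy $\sum n^{1/d}\sigma_n^2<\infty$, while a Baire generic one has $\sum\sigma_n^{2d/(d+1)}=\infty$ at all these times. Over $C^m$ targets with a common bound on the derivatives of orders $3,\dots,m$, the worst case of $\sigma_n$ is of exact order $n^{-(d+2m-3)/(2d)}$. The operator is of trace class for all these targets if and only if $2m>d+3$.
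\end{abstract}
\maketitle

\section{Introduction}
\subsection*{What lies below the spectral gap}
The second eigenvalue of a Markov operator tells how fast the slowest mode is forgotten. The rest of the spectrum tells how many modes survive a step, and so how large a matrix is needed to represent the operator. For Hamiltonian Monte Carlo (HMC) with Gaussian distributions and a short integration time, the $n$-th eigenvalue decays like $\exp(-cn^{1/d})$. We show that an arbitrarily small perturbation of the target, measured in finitely many derivatives, can turn this into a power law. We also find the worst power that can occur.

\subsection*{The algorithm as an operator}
Let $\bbf=e^{-\bbU}$ be a target density on $\Real^d$, not necessarily normalized, and let $\bbg=e^{-\bbV}$ be an auxiliary probability density. From a position $q$, exact HMC \cite{DKPR} draws a momentum $p$ from $\bbg$, follows the motion
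\[
\dot Q=\nabla\bbV(P),\qquad \dot P=-\nabla\bbU(Q)
\]
for a time $t$, and keeps the final position. We write $H_t(q,p)=(Q_t,P_t)$, or just $(Q,P)$. As in \cite{GLN}, one step acts on densities by
\begin{equation}\label{eq:T}
\cT_t h(q)=\int_{\Real^d}h(Q)\,\bbg(P)\,dp ,
\end{equation}
in the Hilbert space with squared norm $\int|h|^2/\bbf$. When $\cT_t$ is compact, $\sigma_1\ge\sigma_2\ge\cdots$ denote its singular values. If $\bbg$ is even, then $\cT_t$ is self-adjoint \cite{GLN} and these are the moduli of its eigenvalues.

\subsection*{Earlier work}
The proof of geometric convergence in \cite{GLN} rests on one estimate. If $\bbU''$ and $\bbV''$ have spectrum in $[\lambda,\Lambda]$ and $t\Lambda<\pi/2$, then the kernel of $\cT_t$ is square integrable, that is, $\sum\sigma_n^2<\infty$. This is the estimate whose limits we study.

The same operator, and its approximation by matrices, underlies the conformation dynamics of Sch\"utte, Fischer, Huisinga and Deuflhard \cite{SFHD}. Trace class is the standing hypothesis of the method of Qin, Hobert and Khare \cite{QHK} for estimating the gap of a nonnegative Markov operator. Much is known about rates of convergence of HMC \cite{MS,CV,BEZ,GLN2} and about its regularizing effect in entropy \cite{Mo,BMW}. We know of no previous determination of the worst-case decay of $\sigma_n$.

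For $\bbU\in C^m$ the kernel is of class $C^{m-2}$, and the classical theory of integral operators \cite{BS} leads to the exponent $\frac12+\frac{m-2}{d}$. At $m=2$ this adds nothing to \cite{GLN}. The true exponent corresponds to exactly half a derivative more.

The gain is an instance of velocity averaging \cite{GLPS}. Averaging with a force term was studied in \cite{BJ} for smooth forces and, at the level of $L^1$ compactness, in \cite{HK} for Lipschitz forces. We need a full half derivative with a force that is only $C^1$. To get it we truncate the multiplier of Jabin, Lin and Tadmor \cite{JLT} (see also \cite{AL}) and use a commutator estimate of Coifman and Meyer \cite{CM}. The examples use H\"ormander's bound for oscillatory integral operators \cite{Ho} and a product due to Salem and Zygmund \cite{SZ}.

\section{Results}
\subsection*{Decay under uniformly strong logarithmic concavity}
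Fix integers $d\ge1$, $m\ge2$ and numbers $0<\lambda<\Lambda$, $M>0$. Throughout, the auxiliary potential is fixed and satisfies
\begin{equation}\label{ass:V}
\bbV\in C^\infty,\qquad \lambda I\le\bbV''\le\Lambda I,\qquad
\sup|\partial^\alpha\bbV|<\infty\quad(|\alpha|\ge3).
\end{equation}
It need not be even. The target potentials range over
\[
\cC_m=\{\bbU\in C^m(\Real^d):\ \lambda I\le\bbU''\le\Lambda I,\quad
|\partial^\alpha\bbU|\le M\ \text{ for }3\le|\alpha|\le m\}.
\]
Thus $\cC_2$ is defined by the Hessian bounds of \cite{GLN} alone. With locally uniform convergence of the derivatives up to order $m$, the set $\cC_m$ is completely metrizable. A property is \emph{generic} if it holds on a dense $G_\delta$ subset. Put $\|u\|_{C^m}=\max_{|\alpha|\le m}\sup|\partial^\alpha u|$ and
\[
\beta=\frac{d+2m-3}{2d}.
\]

\begin{thm}\label{thm:upper}
Assume \eqref{ass:V} and $0<t<\pi/\Lambda$. There is a constant $C$, depending only on $d,m,\lambda,\Lambda,M,t,\bbV$, such that for every $\bbU\in\cC_m$
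\[
\sum_{n\ge1}n^{(2m-3)/d}\,\sigma_n(\cT_t)^2\le C .
\]
In particular $\sigma_n=O(n^{-\beta})$ uniformly on $\cC_m$, and $\sigma_n=o(n^{-\beta})$ for each target.
\end{thm}

\subsection*{Targets for which nothing better is true}
The sum in Theorem~\ref{thm:upper} equals $\sum(n^\beta\sigma_n)^2/n$. One can neither insert a weight tending to infinity nor lower the power $2$.

\begin{thm}\label{thm:lower}
Assume \eqref{ass:V}.
\begin{enumerate}
\item For $0<t<\pi/\Lambda$ and $\epsilon>0$ there is $c>0$ with the following property. For every $n$ there is $u\in C^\infty$, supported in the unit ball, with $\|u\|_{C^m}\le\epsilon$, such that $\bbU=\frac{\lambda+\Lambda}{4}|q|^2+u$ lies in $\cC_m$ and
\[
\sigma_n(\cT_t)\ge c\,n^{-\beta}.
\]
\item Let $0<\omega_n\to\infty$. For a generic $\bbU\in\cC_m$, simultaneously for all $t\in(0,\pi/\Lambda)$ and all $r\in(0,2)$,
\begin{equation}\label{eq:three}
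\sup_n\omega_nn^\beta\sigma_n=\infty,\qquad
\sum_n\omega_n\frac{(n^\beta\sigma_n)^2}{n}=\infty,\qquad
\sum_n\frac{(n^\beta\sigma_n)^r}{n}=\infty .
\end{equation}
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:schatten}
Assume \eqref{ass:V} and $0<t<\pi/\Lambda$.
\begin{enumerate}
\item For $r>0$, the sum $\sum\sigma_n^r$ is finite for all $\bbU\in\cC_m$ if and only if $r>2d/(d+2m-3)$. In particular $\cT_t$ is of trace class for all $\bbU\in\cC_m$ if and only if $2m>d+3$.
\item If $\bbg$ is even and $2m\le d+3$, then for a generic $\bbU\in\cC_m$ the positive eigenvalues of $\cT_t$ sum to $+\infty$ and the negative ones sum to $-\infty$. The generic set does not depend on $t$.
\end{enumerate}
\end{cor}

\begin{rem}\
\begin{enumerate}
\item For $m=2$ the critical Schatten exponent is $2d/(d+1)$. So the hypotheses of \cite{GLN} do not give trace class in any dimension, even for Gaussian $\bbg$, small $t$ and $\Lambda/\lambda$ close to $1$. For each fixed $m$, the exponent $2$ of \cite{GLN} is the smallest that is valid in all dimensions.
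\item The rank needed to approximate $\cT_t$ within $\varepsilon$ in operator norm is, in the worst case over $\cC_m$, of exact order $\varepsilon^{-1/\beta}$.
\item By Corollary~\ref{cor:schatten}(2), a parenthetical remark in \cite{GLN} that the spectrum is nonnegative does not hold in general. We also do not use the closed formula for the derivative of $H_t$ given there, since exponentiating an integrated coefficient matrix requires a commutation hypothesis. Lemma~\ref{lem:jacobi} supplies the Jacobian bounds instead.
\item The time $t=\pi/\Lambda$ cannot be included. For $\bbU''=\bbV''=\Lambda I$ the map $q\mapsto Q$ is then a reflection, and $\cT_t$ is not compact.
\item Our constants depend on $d$, and we claim no new bound on the spectral gap. We do not know whether Theorem~\ref{thm:upper} holds when $\bbV$, too, is only $C^2$.
\end{enumerate}
\end{rem}

\subsection*{Where the half derivative comes from}
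The roughest factor of the kernel is a Jacobian, which sees $\bbU''$ only through integrals along trajectories. A ripple of frequency $N$ in $\bbU''$ mostly cancels in such an integral. The exception is a trajectory that turns around or runs along a crest. It stays in phase for a time $N^{-1/2}$, and this leaves a ripple of relative size $N^{-1/2}$ in the kernel. Section~\ref{sec:upper} shows that in mean square no more than this survives. Section~\ref{sec:lower} bends the crests so that what survives is spread over about $N^d$ singular values.

\section{The kernel of $\cT_t$}\label{sec:kernel}
\subsection*{Jacobi fields}
Let $\bbU\in\cC_m$ and $0<t<\pi/\Lambda$. A \emph{Jacobi field} along a trajectory is a solution of
\begin{equation}\label{eq:jacobi}
\dot x=\bbV''(P_s)\,y,\qquad \dot y=-\bbU''(Q_s)\,x .
\end{equation}
Let $\cB(r,s)$ be the matrix that sends $y(r)$ to $x(s)$ when $x(r)=0$. Thus $\cB(0,t)=\partial Q/\partial p$.

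\begin{lem}\label{lem:jacobi}
There is $c=c(\lambda,\Lambda,t)>0$, locally uniform in $t\in(0,\pi/\Lambda)$, such that the following hold.
\begin{enumerate}
\item If $x(0)=0$, then $|x(t)|\ge c|y(0)|$. If $y(0)=0$, then $|y(t)|\ge c|x(0)|$.
\item For $0<s<t$, the matrix $G(s)=\cB(0,s)\cB(0,t)^{-1}\cB(s,t)$ satisfies $\xi\cdot G(s)\xi>0$ for all $\xi\ne0$.
\end{enumerate}
\end{lem}
\begin{proof}
Norms are those of $L^2(0,t)$. By \eqref{eq:jacobi},
\begin{equation}\label{eq:index}
\frac{d}{ds}(x\cdot y)=\dot x\cdot(\bbV'')^{-1}\dot x-x\cdot\bbU''x
\ge\Lambda^{-1}|\dot x|^2-\Lambda|x|^2 .
\end{equation}
Let $x(0)=0$ and $|y(0)|=1$. Gronwall's inequality gives $|x|,|y|\le e^{\pi}$. Hence $|y|\ge\frac12$ on an initial interval of fixed length, and $\|\dot x\|\ge c$. Wirtinger's inequality, applied to $x(s)-sx(t)/t$, gives $\|x\|^2\le(t/\pi)^2\|\dot x\|^2+C|x(t)|$. Integrating \eqref{eq:index} we get
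\[
C|x(t)|\ge\Lambda^{-1}\bigl(1-(t\Lambda/\pi)^2\bigr)\|\dot x\|^2 .
\]
This proves the first claim in (1). The second follows by passing to $(y,-x)$, which exchanges the two Hessians.

For (2), start from $x(0)=0$, $y(0)=\cB(0,t)^{-1}\cB(s,t)\xi$, and subtract $\xi$ from $y$ at time $s$. Then $x(s)=G(s)\xi$, $x(t)=0$ and $\dot x\not\equiv0$. Integrating \eqref{eq:index} over $(0,s)$ and $(s,t)$ gives $\xi\cdot G(s)\xi\ge\Lambda^{-1}\|\dot x\|^2-\Lambda\|x\|^2$. This is positive by Wirtinger's inequality.
\end{proof}

In particular, the $x$-component of a nonzero Jacobi field cannot vanish at two distinct times less than $\pi/\Lambda$ apart.

\subsection*{The kernel $k(q,Q)$}
The map $H_t$ is of class $C^{m-1}$, with bounded derivatives of orders $1,\dots,m-1$. By Lemma~\ref{lem:jacobi} and Hadamard's global inverse function theorem, the maps
\[
\Psi:(q,p)\mapsto(q,Q)\qquad\text{and}\qquad(q,p)\mapsto(p,P)
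\]
are bi-Lipschitz $C^{m-1}$ diffeomorphisms of $\Real^{2d}$. Their constants are uniform on $\cC_m$. We may therefore regard $p$ and $P$ as functions of $(q,Q)$.

Change variables in \eqref{eq:T} and use $\bbf(Q)\bbg(P)=\bbf(q)\bbg(p)$. The unitary map $h\mapsto h/\sqrt\bbf$ then turns $\cT_t$ into the operator $K$ on $L^2(\Real^d,dq)$ with kernel
\begin{equation}\label{eq:k}
k(q,Q)=\Gamma\,\cD,\qquad \Gamma=\sqrt{\bbg(p)\bbg(P)},\qquad \cD=|\det\cB(0,t)|^{-1}.
\end{equation}
From now on all $L^2$ norms refer to Lebesgue measure.

Translations in $q$ and in $p$ do not change the singular values. If they are chosen so that $\nabla\bbU(0)=\nabla\bbV(0)=0$, then the maps above fix the origin. Strong convexity of $\bbV$ then gives
\begin{equation}\label{eq:gauss}
k+\Gamma+|\nabla_{q,Q}\Gamma|\le Ce^{-c(|q|^2+|Q|^2)} .
\end{equation}
So $K$ is Hilbert--Schmidt.

\begin{lem}\label{lem:cont}
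Each $\sigma_n(\cT_t)$ is a continuous function of $(\bbU,t)\in\cC_m\times(0,\pi/\Lambda)$.
\end{lem}
\begin{proof}
Along a convergent sequence of pairs $(\bbU,t)$, the maps $\Psi$ converge locally in $C^1$. Their inverses are uniformly Lipschitz, so they converge pointwise, and so do the kernels. The minimizers of $\bbU$ stay bounded, so \eqref{eq:gauss} gives a common majorant. Hence the operators converge in Hilbert--Schmidt norm.
\end{proof}

\section{Averaging along the Hamiltonian motion}\label{sec:upper}
In this section $\nabla\bbU(0)=\nabla\bbV(0)=0$, and constants are as in Theorem~\ref{thm:upper}. We write $z=(q,p)$ and $\jb\eta=(1+|\eta|^2)^{1/2}$. Let $B_R\subset\Real^{2d}$ be the ball of radius $R\ge1$ about the origin. Note that $H_s(B_R)\subset B_{e^\pi R}$ for $0\le s\le t$. For a function $W$ on $\Real^d$ put
\[
X_sW(z)=\int_0^sW(Q_r(z))\,dr,\qquad0\le s\le t .
\]
Since the motion preserves volume,
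\begin{equation}\label{eq:trivial}
\|X_sW\|_{L^2(B_R)}\le CR^{d/2}\|W\|_2 .
\end{equation}

\subsection*{One frequency at a time}
\begin{lem}[Averaging]\label{lem:avg}
If $N\ge1$ and the Fourier transform of $W\in L^2$ is supported in $\{N/2\le|\xi|\le N\}$, then
\[
\|X_sW\|_{L^2(B_R)}\le CR^CN^{-1/2}\|W\|_2 .
\]
\end{lem}
\begin{proof}
We argue by duality. Let $h\in C_c^1(B_R)$. Use the velocity $v=\nabla\bbV(p)$ as a coordinate, and set $h_r(q,v)=h(H_{-r}(q,p))$. For $0\le r\le t$ this function is $C^1$, is supported in $B_{CR}$, and has $\|h_r\|_2\le C\|h\|_2$. It solves
\[
\partial_rh_r+\mathcal Lh_r=0,\qquad \mathcal L=v\cdot\nabla_q+F\cdot\nabla_v ,
\]
where $F$ is $-\bbV''(p)\nabla\bbU(q)$ times a cutoff equal to $1$ on $B_{CR}$. We choose the cutoff so that $F\in C_c^1$ and $\|F\|_{C^1}\le CR$.

Fix $\varphi\in C_c^\infty(\Real^d)$ with $0\le\varphi\le1$ and $\varphi=1$ on the unit ball. Let $(\xi,\eta)$ be dual to $(q,v)$, and let $\mathsf A_j$ and $\mathsf B_j$ be the Fourier multipliers with symbols
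\[
N^{-1}\xi_j\,\varphi(\xi/N)\qquad\text{and}\qquad\jb\eta^{-1}\eta_j\,\varphi(\eta/N).
\]
Put $\cM=\sum_j\mathsf A_j\mathsf B_j$ and call its symbol $\mu$. Then $\|\cM\|\le C$ and
\begin{equation}\label{eq:energy}
\frac d{dr}\scpr{\cM h_r}{h_r}
=\bigl\langle\bigl([\mathcal L,\cM]+(\operatorname{div}_vF)\cM\bigr)h_r,\,h_r\bigr\rangle .
\end{equation}
The commutator $[v\cdot\nabla_q,\cM]$ has symbol $-\xi\cdot\nabla_\eta\mu$. The Hessian of $\jb\eta$ is at least $\jb\eta^{-3}I$, and $|\xi|\le CN$ on the support of $\varphi(\xi/N)$. Therefore
\begin{equation}\label{eq:positive}
\xi\cdot\nabla_\eta\mu\ge N^{-1}|\xi|^2\varphi(\xi/N)\jb\eta^{-3}-C .
\end{equation}
Here the constant absorbs both the derivative of $\varphi(\eta/N)$ and the region $|\eta|\ge N$.

For the force term we write
\[
[F_l\partial_{v_l},\mathsf A_j\mathsf B_j]
=[F_l,\mathsf A_j]\,\mathsf B_j\partial_{v_l}
+\mathsf A_j\,[F_l,\mathsf B_j\partial_{v_l}]
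+\mathsf A_j\mathsf B_j\,(\partial_{v_l}F_l).
\]
The last term has norm at most $CR$. The operator $\mathsf A_j$ is convolution with an $L^1$-normalized dilate, at scale $1/N$, of a Schwartz function. So Schur's test gives $\|[F_l,\mathsf A_j]\|\le CR/N$. As $\|\mathsf B_j\partial_{v_l}\|\le CN$, the first term has norm at most $CR$.

For the middle term we use the theorem of Coifman and Meyer (\cite{CM}, see also \cite[\S3.6]{Ta}). It says that if $|\partial^\alpha\mathsf s(\eta)|\le C_\alpha\jb\eta^{1-|\alpha|}$ for all $\alpha$, then the commutator of the multiplier $\mathsf s$ with a function $F$ has $L^2$ norm at most $C\|F\|_{C^1}$, where $C$ depends only on $d$ and the $C_\alpha$. The symbol of $\mathsf B_j\partial_{v_l}$ satisfies these bounds uniformly in $N$. Applying the theorem for each fixed $q$, we bound the middle term by $CR$ as well.

Integrating \eqref{eq:energy} and using \eqref{eq:positive}, we obtain
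\begin{equation}\label{eq:smoothing}
\int_0^t\iint_{N/2\le|\xi|\le N}\jb\eta^{-3}|\widehat{h_r}(\xi,\eta)|^2\,d\xi\,d\eta\,dr
\le CRN^{-1}\|h\|_2^2 .
\end{equation}
Finally, by invariance of volume,
\[
\int(X_sW)\,h\,dz=\int_0^s\iint W(q)\psi(v)h_r(q,v)\,dq\,dv\,dr ,
\]
where $\psi(v)$ is $1/\det\bbV''(p)$ times a cutoff equal to $1$ for $|v|\le CR$. By \eqref{ass:V}, $\|\jb\eta^{3/2}\widehat\psi\|_2\le CR^{d/2}$. Plancherel's theorem, the Cauchy--Schwarz inequality and \eqref{eq:smoothing} finish the proof.
\end{proof}

\subsection*{Half a derivative for the flow}
We denote the $L^2$ Sobolev spaces by $\Sob^a$, and the $\Sob^{1/2}$ seminorm on $B_R$ by
\[
[\Phi]_R^2=\iint_{B_R\times B_R}\frac{|\Phi(z)-\Phi(z')|^2}{|z-z'|^{2d+1}}\,dz\,dz' .
\]
Call a continuous function $\Phi$ on $\Real^{2d}$ \emph{tame} if $\sup_{B_R}|\Phi|+[\Phi]_R\le CR^C$ for all $R\ge1$. Lipschitz functions are tame. Tameness is preserved by sums, by products, by reciprocals of functions bounded away from zero, and by bi-Lipschitz changes of variables.

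\begin{lem}\label{lem:half}
If $W$ is bounded and continuous, then $[X_sW]_R\le CR^C\|W\|_\infty$ for $0\le s\le t$.
\end{lem}
\begin{proof}
Only the values of $W$ on $\{|q|\le e^\pi R\}$ matter, so we may assume $\|W\|_2\le CR^{d/2}\|W\|_\infty$. Write $W=\sum W_N$ over $N=1,2,4,\dots$, where $W_1$ carries the frequencies $|\xi|\le1$ and the other $W_N$ carry $N/2<|\xi|\le N$.

The derivative $DQ_r=\partial Q_r/\partial z$ and its derivative in $r$ are bounded. Integration by parts gives
\[
D(X_sW_N)=X_s(DW_N)\,DQ_s-\int_0^sX_r(DW_N)\,\partial_rDQ_r\,dr .
\]
By Lemma~\ref{lem:avg}, or by \eqref{eq:trivial} when $N=1$, it follows that
\[
N^{1/2}\|X_sW_N\|_{L^2(B_R)}+N^{-1/2}\|D(X_sW_N)\|_{L^2(B_R)}\le CR^C\|W_N\|_2 .
\]
Put $\ell(x)=\min(x^{1/2},x^{-1/2})$. For $y\in\Real^{2d}\setminus\{0\}$, with the norm taken over those $z$ for which $z,z+y\in B_R$, we get
\[
|y|^{-1/2}\|X_sW(\cdot+y)-X_sW\|_2\le CR^C\sum_N\ell(N|y|)\|W_N\|_2 .
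\]
Since $\sum_N\ell(N|y|)\le C$, the square of the last sum is at most $C\sum_N\ell(N|y|)\|W_N\|_2^2$. Integrating against $|y|^{-2d}dy$ gives $[X_sW]_R^2\le CR^C\|W\|_2^2$.
\end{proof}

\begin{prop}\label{prop:tame}
The derivatives of $H_t$ of orders $1,\dots,m-1$ are tame.
\end{prop}
\begin{proof}
Those of order less than $m-1$ are Lipschitz. Let $Y_s$ be the collection of derivatives of $H_s$ of order $m-1$. Differentiating the equations of motion shows that each component of $\dot Y_s$ is a finite sum of terms $\pm W(H_s)E_s$. Here $W$ is a derivative of $\bbU$ or $\bbV$ of order between $2$ and $m$, and $E_s$ is a product of derivatives of $H_s$ of orders between $1$ and $m-1$.

Fix $z,z'$ and write $\Delta\Phi=\Phi(z)-\Phi(z')$. The functions $W$, $E_s$ and $\partial_sE_s$ are bounded, and $|\Delta E_s|\le C(|z-z'|+|\Delta Y_s|)$. Every $W$ is Lipschitz, except possibly the derivatives of $\bbU$ of order $m$. For those, integration by parts gives
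\[
\Bigl|\int_0^s\Delta(W\circ Q_r)\,E_r(z)\,dr\Bigr|\le C|\Delta X_sW|+C\int_0^s|\Delta X_rW|\,dr .
\]
As $\Delta Y_0=0$, Gronwall's inequality yields
\[
|\Delta Y_t|\le C|z-z'|+C\sum_{|\alpha|=m}\Bigl(|\Delta X_t\partial^\alpha\bbU|+\int_0^t|\Delta X_r\partial^\alpha\bbU|\,dr\Bigr).
\]
Now apply Minkowski's inequality and Lemma~\ref{lem:half}.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Differentiate \eqref{eq:k} at most $m-2$ times in $(q,Q)$. The result is $\Gamma$ times a polynomial in $\cD$, in the derivatives of $H_t$ of orders $1,\dots,m-1$, and in derivatives of $\bbV$ of positive order at $p$ and $P$. All these are composed with $\Psi^{-1}$. By Proposition~\ref{prop:tame} and Lemma~\ref{lem:jacobi}, the polynomial is a tame function of $(q,Q)$.

Choose a real $\vartheta\in C_c^\infty((-1,1)^d)$ with $\sum_{j\in\mathbb Z^d}\vartheta(q-j)^2=1$. The Gaussian bound \eqref{eq:gauss} beats the polynomial growth of tame functions, so
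\[
\|\vartheta(q-j)\,\vartheta(Q-j')^2\,k\|_{\Sob^{m-3/2}(\Real^{2d})}\le Ce^{-c(|j|^2+|j'|^2)} .
\]
Summing over $j'$ gives $\|\vartheta(q-j)k\|_{\Sob^{m-3/2}}\le Ce^{-c|j|^2}$. For $j,l\in\mathbb Z^d$ let $e_{j,l}(q)=(2\pi)^{-d/2}\vartheta(q-j)e^{il\cdot q}$. Expanding $\vartheta(q-j)k$ in a Fourier series in $q$, we obtain
\begin{equation}\label{eq:frame}
\sum_{j,l}\bigl(\jb j^2\jb l\bigr)^{2m-3}\|K^*e_{j,l}\|_2^2\le C\sum_j\jb j^{4m-6}e^{-c|j|^2}\le C .
\end{equation}
At most $C\sum_j(R/\jb j^2)^d\le CR^d$ pairs satisfy $\jb j^2\jb l\le R$. So if we list the functions as $e_1,e_2,\dots$ by increasing $\jb j^2\jb l$, this quantity is at least $cn^{1/d}$ for $e_n$.

The map $\phi\mapsto(\scpr\phi{e_i})_i$ is an isometry of $L^2$ into $\ell^2$. Apply it after $K$ and keep the first $n$ coordinates. This gives an approximation of rank at most $n$, whence
\[
\sum_{i>n}\sigma_i^2\le\sum_{i>n}\|K^*e_i\|_2^2\qquad(n\ge0).
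\]
Multiply by $(n+1)^{(2m-3)/d}-n^{(2m-3)/d}$, sum over $n$, and use \eqref{eq:frame}. This is the asserted bound. The statements on individual $\sigma_n$ follow by monotonicity, since $\sum_{n/2<i\le n}i^{2\beta-1}\sigma_i^2\ge cn^{2\beta}\sigma_n^2$.
\end{proof}

\section{Targets with curved ripples}\label{sec:lower}
Call $\bbU_0\in\cC_m$ \emph{regular} if it is $C^\infty$ and $\bbU_0+u\in\cC_m$ whenever $\|u\|_{C^m}$ is small enough. The potential $\frac{\lambda+\Lambda}4|q|^2$ is regular. So are its proper convex combinations with mollifications of elements of $\cC_m$. Hence regular potentials are dense.

\begin{prop}\label{prop:ripple}
Let $\bbU_0$ be regular, let $\cI\subset(0,\pi/\Lambda)$ be a compact interval, and let $\epsilon>0$. There are $c,c_1>0$ and an integer $L\ge3$ with the following property. For each integer $J\ge1$ and all sufficiently large real $N$ there is $u\in C^\infty$, supported in the unit ball, with $\|u\|_{C^m}\le\epsilon$ and $\bbU_0+u\in\cC_m$. Its operators satisfy
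\[
\sigma_{n_j}(\cT_t)\ge cJ^{-1/2}n_j^{-\beta},\qquad n_j=\lceil c_1(L^jN)^d\rceil ,
\]
for all $1\le j\le J$ and $t\in\cI$.
\end{prop}

The proof occupies the next three subsections. All unperturbed objects depend smoothly on $t$, and all estimates are uniform for $t\in\cI$.

\subsection*{A turning point and a phase}
Choose $x_0$ in the open unit ball with $\nabla\bbU_0(x_0)\ne0$, and let $p_0$ minimize $\bbV$. Let $\bar\gamma(s)$ be the position on the unperturbed trajectory that starts at $(x_0,p_0)$. Then
\[
\dot{\bar\gamma}(0)=0,\qquad \mathbf e:=\ddot{\bar\gamma}(0)=-\bbV''(p_0)\nabla\bbU_0(x_0)\ne0 .
\]
Moreover $\bar\gamma(s)\ne x_0$ for $0<|s|<\pi/\Lambda$. Indeed, at a return to $x_0$, conservation of energy forces the momentum to be $p_0$. The time derivative of the trajectory would then be a nonzero Jacobi field whose $x$-component vanishes at $0$ and at $s$.

Let $\gamma(s)=\gamma(s;q,Q)$, $0\le s\le t$, be the unperturbed path from $q$ to $Q$ in time $t$. Put $(\bar q,\bar Q)=(\bar\gamma(-t/2),\bar\gamma(t/2))$ and
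\[
\theta(x)=\mathbf e\cdot(x-x_0)+\tfrac\kappa2|x-x_0|^2,\qquad \phi(s,q,Q)=\theta(\gamma(s;q,Q)).
\]
At $(t/2,\bar q,\bar Q)$ we have $\phi_s=0$ and $\phi_{ss}=|\mathbf e|^2$, where subscripts denote derivatives. So for nearby $(q,Q)$ there is a smooth critical point $s^*(q,Q)$ near $t/2$. Denote the critical value by $\Theta(q,Q)=\phi(s^*,q,Q)$.

\begin{lem}\label{lem:phase}
If $\kappa$ is large, then the mixed Hessian $\Theta_{qQ}(\bar q,\bar Q)$ is invertible for all $t\in\cI$.
\end{lem}
\begin{proof}
We have $\Theta_{qQ}=\phi_{qQ}-\phi_{qs}\phi_{sQ}/\phi_{ss}$. At the point in question $\gamma=x_0$ and $\dot\gamma=0$. Hence $\phi_{qs}$, $\phi_{sQ}$ and $\phi_{ss}$ do not depend on $\kappa$, while
\[
\phi_{qQ}=\kappa\,\gamma_q^{\top}\gamma_Q+\mathbf e\cdot\gamma_{qQ}.
\]
The vector $\gamma_Q\xi$ is the value $x(t/2)$ of the Jacobi field with $x(0)=0$ and $x(t)=\xi$. By Lemma~\ref{lem:jacobi} it vanishes only for $\xi=0$. The same argument applies to $\gamma_q$. So $\gamma_q^\top\gamma_Q$ is invertible, and its term dominates for large $\kappa$.
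\end{proof}

Fix such a $\kappa$. Choose $0<s_0<\frac12\min\cI$ with $(\theta\circ\bar\gamma)''>|\mathbf e|^2/2$ on $[-s_0,s_0]$. Choose a real $\chi\in C_c^\infty$ with $\chi(x_0)=1$, supported in the unit ball and so close to $x_0$ that $\bar\gamma(s)\notin\supp\chi$ for $s_0\le|s|\le\frac12\max\cI$. By continuity there is a closed ball $\Omega$ about $(\bar q,\bar Q)$, of radius independent of $t$, on which the following hold:
\begin{itemize}
\item $\gamma(s)\notin\supp\chi$ when $|s-t/2|\ge s_0$;
\item $\phi_{ss}\ge|\mathbf e|^2/2$ when $|s-t/2|\le s_0$, and $|s^*-t/2|<s_0$;
\item $\chi\nabla\theta\ne0$ at $\gamma(s^*)$, and $\det\Theta_{qQ}\ne0$.
\end{itemize}
Let $S\subset[0,t]$ be an interval, let $\nu\ne0$ be an integer, and let $\psi\in C^1[0,t]$ vanish for $|s-t/2|\ge s_0$. Van der Corput's lemma \cite[Ch.~VIII]{St} gives
\begin{equation}\label{eq:vdc}
\Bigl|\int_S\psi\,e^{i\nu N\phi}\,ds\Bigr|\le C\|\psi\|_{C^1}\min\Bigl(N^{-1/2},\frac1{N\dist(S,s^*)}\Bigr).
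\end{equation}

\subsection*{The ripple seen in the kernel}
Let $w(x)=\sum_{\nu\ne0}\widehat w(\nu)e^{i\nu x}$ be a real trigonometric polynomial with $|w|\le2$. Let $\rho$ be the trigonometric polynomial of mean zero with $\rho^{(m)}=w$. Define
\[
u_N=\epsilon_1N^{-m}\,\chi\;\rho(N\theta),\qquad \delta=\epsilon_1N^{2-m}.
\]
The function $u_N$ does not depend on $t$. From now on $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$ with $w$ fixed, uniformly on $\Omega$. The constants $c$ and $C$ do not depend on $w$.

For $|\alpha|=m$ we have $\partial^\alpha u_N=\epsilon_1\chi(\nabla\theta)^\alpha w(N\theta)+O(1/N)$, and the lower derivatives are $O(1/N)$. So we can fix $\epsilon_1\in(0,1]$, independently of $w$, such that $\|u_N\|_{C^m}\le\epsilon$ and $\bbU_0+u_N\in\cC_m$ for large $N$. Let $k_0$ and $k_N$ be the kernels \eqref{eq:k} for $\bbU_0$ and $\bbU_0+u_N$, and let $K_0$ and $K_N$ be the operators.

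\begin{lem}[Expansion of the kernel]\label{lem:expansion}
There is a smooth, real, nowhere vanishing function $a$ on $\Omega$, independent of $w$ and $N$, such that
\[
k_N-k_0=\delta N^{-1/2}\Bigl(a\sum_{\nu\ne0}b_\nu e^{i\nu N\Theta}+O(N^{-1/4})\Bigr)\quad\text{on }\Omega .
\]
The $b_\nu$ are constants, independent of $N$, with $|b_\nu|=|\widehat w(\nu)|\,|\nu|^{3/2-m}$.
\end{lem}
\begin{proof}
\emph{The trajectory.} We have $\nabla u_N=\delta N^{-1}\chi\nabla\theta\,\rho'(N\theta)+O(\delta N^{-2})$. By \eqref{eq:vdc}, $\int_0^s\nabla u_N(\gamma(r))\,dr=O(\delta N^{-3/2})$ for all $s\le t$. So the unperturbed trajectory solves the integral form of the perturbed equations up to this error.

The perturbed vector field is $\Lambda$-Lipschitz. By Gronwall's inequality, the perturbed trajectory with the same initial point stays within $O(\delta N^{-3/2})$. Since the perturbed $\Psi$ is uniformly bi-Lipschitz, a change of the initial momentum of the same order makes it end at $Q$. Thus the perturbed path $\gamma_N$ from $q$ to $Q$, its momentum, and hence its velocity, differ from the unperturbed ones by $O(\delta N^{-3/2})$. In particular $\Gamma$ changes by $O(\delta N^{-3/2})$, and
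\[
e^{i\nu N\theta(\gamma_N)}=e^{i\nu N\phi}(1+\varepsilon_\nu),\qquad\|\varepsilon_\nu\|_{C^1[0,t]}=O(N^{-1/2}).
\]

\emph{The Jacobi equation.} Let $Y$ and $Y_N$ be the fundamental matrices of \eqref{eq:jacobi} along the two trajectories, with $Y(0)=Y_N(0)=I$. Write $Y_N=YZ$. Then $\dot Z=EZ$, where
\begin{gather*}
E=Y^{-1}\begin{pmatrix}0&0\\-\Xi&0\end{pmatrix}Y+O(\delta/N),\\
\Xi=\delta\,(\chi\nabla\theta\nabla\theta^\top)(\gamma)\sum_\nu\widehat w(\nu)(i\nu)^{2-m}e^{i\nu N\phi}(1+\varepsilon_\nu).
\end{gather*}
So $E=O(\delta)$, and $Z$ and $\dot Z$ are bounded. By \eqref{eq:vdc},
\[
\int_SE\,ds=O(\delta)\min\Bigl(N^{-1/2},\frac1{N\dist(S,s^*)}\Bigr).
\]
Integrating by parts in $Z(s)-I=\int_0^sEZ$ gives $Z-I=O(\delta N^{-1/2})$.

Next consider $\int_0^tE(Z-I)$. The part with $|s-s^*|\le N^{-1/4}$ is $O(\delta N^{-3/4})$ by the last bound. On each of the two remaining intervals $E$ has a primitive that is $O(\delta N^{-3/4})$, so integration by parts gives the same estimate. Therefore
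\[
Z(t)=I+\int_0^tE\,ds+O(\delta N^{-3/4}).
\]

\emph{The determinant.} The upper right block of $Y_N(t)=Y(t)Z(t)$ is thus
\[
\cB(0,t)-\int_0^t\cB(s,t)\,\Xi(s)\,\cB(0,s)\,ds+O(\delta N^{-3/4}),
\]
where $\cB$ refers to the unperturbed trajectory. The integral is $O(\delta N^{-1/2})$. Expanding the reciprocal of the determinant, we find
\[
k_N=k_0\Bigl(1+\int_0^t\tr\bigl(G(s)\Xi(s)\bigr)\,ds\Bigr)+O(\delta N^{-3/4}).
\]
By \eqref{eq:vdc}, the terms containing $\varepsilon_\nu$ contribute $O(\delta/N)$. To the others we apply stationary phase in the single variable $s$. This gives the stated formula with
\begin{gather*}
a=k_0\,\Bigl[\sqrt{2\pi/\phi_{ss}}\;\chi(\gamma)\,\nabla\theta(\gamma)\cdot G\,\nabla\theta(\gamma)\Bigr]_{s=s^*},\\
b_\nu=\widehat w(\nu)(i\nu)^{2-m}|\nu|^{-1/2}e^{\frac{i\pi}4\operatorname{sgn}\nu}.
\end{gather*}
The function $a$ does not vanish, by Lemma~\ref{lem:jacobi}(2) and the choice of $\Omega$.
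\end{proof}

\subsection*{From the kernel to the singular values}
Let $\zeta_1(q)$ and $\zeta_2(Q)$ be translates of a fixed smooth bump with values in $[0,1]$, centered at $\bar q$ and $\bar Q$. Take the bump so narrow that $\zeta_1\zeta_2$ is supported in the interior of $\Omega$, and $\zeta_1$ inside a cube of side $2\pi$. Put $\tilde a=\zeta_1\zeta_2a$, and let $S_\tau$ be the operator with kernel $\tilde a\,e^{i\tau\Theta}$. For $R\ge1$ let $\Pi_R$ be the orthogonal projection onto the Fourier modes $|l|\le R$ of that cube. Its rank is at most $(3R)^d$.

We need three facts, with a suitable $C_0\ge1$:
\begin{align}
\|S_\tau\|&\le C|\tau|^{-d/2},\label{eq:S1}\\
\|S_\tau\|_\HS=\|\tilde a\|_2,\qquad|\scpr{S_\tau}{S_{\tau'}}_\HS|&\le C|\tau-\tau'|^{-d/2},\label{eq:S2}\\
\|(I-\Pi_R)S_\tau\|_\HS&\le C/R\qquad\text{if }R\ge C_0|\tau| .\label{eq:S3}
\end{align}
The first is H\"ormander's theorem (\cite{Ho}, \cite[Ch.~IX, \S1]{St}). It holds for every smooth compactly supported amplitude on whose support the smooth real phase has $\det\Theta_{qQ}\ne0$. The inequality in \eqref{eq:S2} is the same theorem for the amplitude $\tilde a^2$, tested on indicator functions of balls. For \eqref{eq:S3}, take $C_0\ge2\sup_\Omega|\nabla_q\Theta|$. When $|l|>R$, the phase $\tau\Theta-l\cdot q$ has $q$-gradient at least $|l|/2$. Repeated integration by parts then bounds the $l$-th Fourier coefficient by $C|l|^{-d-1}$.

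\begin{proof}[Proof of Proposition~\ref{prop:ripple}]
Let $L\ge3$ be an integer to be fixed later. Following \cite{SZ}, put
\[
\varpi_j(x)=\prod_{l=1}^j\bigl(1+iJ^{-1/2}\cos L^lx\bigr),\qquad
w=\operatorname{Im}\varpi_J=\sum_{j=1}^JJ^{-1/2}\cos(L^jx)\operatorname{Re}\varpi_{j-1}.
\]
Then $|\varpi_j|\le\sqrt e<2$ for $j\le J$, so $|w|\le2$. The polynomial $\varpi_{j-1}$ has mean $1$ and frequencies $|\nu|<L^j/2$. So the $j$-th term of $w$ has frequencies in $L^j/2<|\nu|<3L^j/2$, and these ranges are disjoint. That term is bounded by $2J^{-1/2}$, and $\widehat w(L^j)=\frac12J^{-1/2}$.

Fix $j$, and put $\tau=L^jN$ and $b=|b_{L^j}|=\frac12J^{-1/2}L^{j(3/2-m)}$. By Parseval's identity,
\begin{equation}\label{eq:tail}
\sum_{|\nu|>L^j/2}|b_\nu|^2\le\sum_{l\ge j}4J^{-1}(L^l/2)^{3-2m}\le Cb^2 ,
\end{equation}
with $C$ independent of $L$, $J$ and $j$. By Lemma~\ref{lem:expansion},
\[
\cA:=\delta^{-1}N^{1/2}\zeta_1K_N\zeta_2=\delta^{-1}N^{1/2}\zeta_1K_0\zeta_2+\sum_\nu b_\nu S_{\nu N}+o(1)
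\]
in Hilbert--Schmidt norm.

We first remove the slowly oscillating part. Let $R=2C_0\tau/L\ge N$ and
\[
\mathcal F=\Pi_R\Bigl(\delta^{-1}N^{1/2}\zeta_1K_0\zeta_2+\sum_{|\nu|\le L^j/2}b_\nu S_{\nu N}\Bigr).
\]
This operator has rank at most $(6C_0\tau/L)^d$. The frequencies that occur in the last sum satisfy $|\nu|\le2L^{j-1}$, so \eqref{eq:S3} applies to them. The kernel of $\zeta_1K_0\zeta_2$ is smooth and compactly supported, so $\|(I-\Pi_R)\zeta_1K_0\zeta_2\|_\HS$ decays faster than any power of $N$. Hence
\[
\cA':=\cA-\mathcal F=\sum_{|\nu|>L^j/2}b_\nu S_{\nu N}+o(1).
\]

Now test $\cA'$ against $S'=\Pi_{C_0\tau}S_\tau$. By \eqref{eq:S2}, \eqref{eq:S3} and \eqref{eq:tail}, for large $N$,
\[
\|\cA'\|_\HS\le Cb,\qquad|\scpr{\cA'}{S'}_\HS|\ge cb .
\]
The operator $S'$ has rank at most $C\tau^d$, and by \eqref{eq:S1} its norm is at most $C\tau^{-d/2}$. Von Neumann's trace inequality and the Cauchy--Schwarz inequality give, for every $n$,
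\[
cb\le C\tau^{-d/2}\sum_{i\le C\tau^d}\sigma_i(\cA')\le C\tau^{-d/2}\bigl(\sqrt n\,b+\tau^d\sigma_{2n}(\cA')\bigr).
\]
Take $n=\lceil c_1\tau^d\rceil$ with $c_1$ small. Then $\sigma_{2n}(\cA')\ge cb\,\tau^{-d/2}$ for large $N$.

None of these constants depends on $L$, $J$ or $j$. So we may now fix $L$ with $(6C_0/L)^d\le c_1$. Then $\mathcal F$ has rank at most $n$, and $\sigma_n(\cA)\ge\sigma_{2n}(\cA')$. Multiplication by $\zeta_1$ and $\zeta_2$ does not increase singular values. Therefore
\[
\sigma_n(K_N)\ge c\,\delta N^{-1/2}\,b\,\tau^{-d/2}
=\tfrac12c\,\epsilon_1J^{-1/2}\tau^{-d\beta}\ge c'J^{-1/2}n^{-\beta}.
\]
For large $N$ this holds for all $j\le J$ and all $t\in\cI$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
(1) Apply Proposition~\ref{prop:ripple} to $\bbU_0=\frac{\lambda+\Lambda}4|q|^2$ with $J=1$, and choose $N$ so that $c_1(LN)^d=n$. This settles all large $n$. The other values follow from monotonicity of $\sigma_n$, after decreasing $c$.

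(2) Let $\Sigma(\bbU,t)$ be any one of the three quantities in \eqref{eq:three}. By Lemma~\ref{lem:cont} it is lower semicontinuous. So for a compact interval $\cI\subset(0,\pi/\Lambda)$ and a number $A$, the set
\[
\mathcal O=\{\bbU\in\cC_m:\ \Sigma(\bbU,t)>A\text{ for all }t\in\cI\}
\]
is open.

To see that it is dense, take a regular $\bbU_0$ and $\epsilon>0$, and perturb as in Proposition~\ref{prop:ripple}. For large $N$ the blocks $n_j/2<n\le n_j$ are disjoint. On each of them $n^\beta\sigma_n\ge2^{-\beta}cJ^{-1/2}$, and $\sum1/n\ge\frac12$. With $J=1$, the first two quantities are thus at least a constant times $\inf_{n>n_1/2}\omega_n$. This exceeds $A$ for large $N$. The third is at least $\frac12(2^{-\beta}c)^rJ^{1-r/2}$, which exceeds $A$ if $J$ is chosen large first. So $\mathcal O$ is dense.

Intersect these sets over the three quantities, integers $A$, intervals with rational endpoints, and rational $r\in(0,2)$. By Baire's theorem the intersection is a dense $G_\delta$. Since $n^\beta\sigma_n$ is bounded by Theorem~\ref{thm:upper}, divergence of the third series for one $r$ implies its divergence for all smaller $r$.
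\end{proof}

\subsection*{Proof of Corollary~\ref{cor:schatten}}
\begin{proof}
(1) For $r>1/\beta$ the series converges by Theorem~\ref{thm:upper}. For $r=1/\beta$, which is less than $2$, it is the third series in \eqref{eq:three}. So it diverges generically for this $r$ and for all smaller ones. Finally, $1/\beta<1$ means $2m>d+3$.

(2) By the argument just given, for a generic target $K$ is not of trace class at any $t$. Write $K=K_+-K_-$ for its positive and negative parts. Let $\mathsf E_n$ be the orthogonal projection onto the functions that vanish outside $[-n,n]^d$ and are constant on the dyadic cubes $\square$ of side $2^{-n}$. These projections increase to the identity. By \eqref{eq:gauss},
\[
\tr(\mathsf E_nK_+\mathsf E_n)-\tr(\mathsf E_nK_-\mathsf E_n)=\sum_{\square\subset[-n,n]^d}\frac1{|\square|}\iint_{\square\times\square}k
\]
stays bounded. The two traces increase to $\tr K_+$ and $\tr K_-$. At least one of these limits is infinite, so both are.
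\end{proof}

\begin{thebibliography}{99}
\bibitem{AL} D.~Ars\'enio and N.~Lerner. An energy method for averaging lemmas. arXiv:2006.16058.
\bibitem{BJ} F.~Berthelin and S.~Junca. Averaging lemmas with a force term in the transport equation. arXiv:0811.4553.
\bibitem{BS} M.~Sh.~Birman and M.~Z.~Solomyak. Estimates of singular numbers of integral operators. \emph{Russian Math. Surveys} 32 (1977).
\bibitem{BEZ} N.~Bou-Rabee, A.~Eberle and R.~Zimmer. Coupling and convergence for Hamiltonian Monte Carlo. arXiv:1805.00452.
\bibitem{BMW} N.~Bou-Rabee, S.~Mitra and A.~Wibisono. Tail-sensitive KL and R\'enyi convergence of unadjusted Hamiltonian Monte Carlo via one-shot couplings. arXiv:2601.09019.
\bibitem{CV} Z.~Chen and S.~S.~Vempala. Optimal convergence rate of Hamiltonian Monte Carlo for strongly logconcave distributions. arXiv:1905.02313.
\bibitem{CM} R.~Coifman and Y.~Meyer. Commutateurs d'int\'egrales singuli\`eres et op\'erateurs multilin\'eaires. \emph{Ann. Inst. Fourier} 28 (1978).
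\bibitem{DKPR} S.~Duane, A.~D.~Kennedy, B.~J.~Pendleton and D.~Roweth. Hybrid Monte Carlo. \emph{Phys. Lett. B} 195 (1987).
\bibitem{GLN} S.~Ghosh, Y.~Lu and T.~Nowicki. HMC, an Algorithms in Data Mining, the Functional Analysis approach. arXiv:2102.02691.
\bibitem{GLN2} S.~Ghosh, Y.~Lu and T.~Nowicki. Hamiltonian Monte Carlo with asymmetrical momentum distributions. arXiv:2110.12907.
\bibitem{GLPS} F.~Golse, P.-L.~Lions, B.~Perthame and R.~Sentis. Regularity of the moments of the solution of a transport equation. \emph{J. Funct. Anal.} 76 (1988).
\bibitem{HK} D.~Han-Kwan. $L^1$ averaging lemma for transport equations with Lipschitz force fields. arXiv:1011.6032.
\bibitem{Ho} L.~H\"ormander. Oscillatory integrals and multipliers on $FL^p$. \emph{Ark. Mat.} 11 (1973).
\bibitem{JLT} P.-E.~Jabin, H.-Y.~Lin and E.~Tadmor. Commutator method for averaging lemmas. arXiv:2003.05047.
\bibitem{MS} O.~Mangoubi and A.~Smith. Rapid mixing of Hamiltonian Monte Carlo on strongly log-concave distributions. arXiv:1708.07114.
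\bibitem{Mo} P.~Monmarch\'e. An entropic approach for Hamiltonian Monte Carlo: the idealized case. arXiv:2209.13405.
\bibitem{QHK} Q.~Qin, J.~P.~Hobert and K.~Khare. Estimating the spectral gap of a trace-class Markov operator. \emph{Electron. J. Stat.} 13 (2019).
\bibitem{SZ} R.~Salem and A.~Zygmund. On a theorem of Banach. \emph{Proc. Nat. Acad. Sci. USA} 33 (1947).
\bibitem{SFHD} Ch.~Sch\"utte, A.~Fischer, W.~Huisinga and P.~Deuflhard. A direct approach to conformational dynamics based on hybrid Monte Carlo. \emph{J. Comput. Phys.} 151 (1999).
\bibitem{St} E.~M.~Stein. \emph{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}. Princeton University Press, 1993.
\bibitem{Ta} M.~E.~Taylor. \emph{Pseudodifferential Operators and Nonlinear PDE}. Birkh\"auser, 1991.
\end{thebibliography}
\end{document}
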